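\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\journal{}

\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\begin{frontmatter}

\title{The optimal cost of replacing conditional sampling by joint sampling in nested Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nested Monte Carlo methods work with an array of $n$ independent rows, each consisting of $m\ge2$ inner samples drawn conditionally on a common outer variable. We determine, up to constant factors, how many samples from the joint distribution are needed to reproduce the law of this entire array to a small prescribed Hellinger distance. The outer variable may have any unknown distribution on $[0,1]^K$, and the conditional law is assumed to be $s$-H\"older in the Hellinger distance, with $0<s\le1$. A sequential post-stratification algorithm needs $O(n^{\max(1,K/(4s))}m^{1+K/(2s)})$ joint samples. When the H\"older constant is at least two, no algorithm does better in the worst case. If the outer values must also be returned, the optimal exponent of $n$ is $\max(1,K/(2s))$. Every non-adaptive nested or multilevel method can thus be run on joint samples, with its error probabilities preserved up to a prescribed tolerance. For Lipschitz conditional laws and fixed $m$, the inner samples can be reproduced at a constant-factor cost exactly when $K\le4$. This limit persists for a uniform outer variable and conditional laws that are analytic in it.
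\end{abstract}

\begin{highlights}
\item Joint samples are regrouped so as to reproduce the law of nested samples.
\item Hellinger--H\"older continuity suffices, for any outer distribution on the cube.
\item The worst-case upper and lower bounds match without logarithmic factors.
\item In the Lipschitz case the critical dimension is four, or two if the outer values are kept.
\end{highlights}

\begin{keyword}
nested expectation\sep conditional sampling\sep post-stratification\sep Hellinger distance\sep minimax lower bound
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider an inner random variable $X\in\R^J$ and an outer random variable $Y\in[0,1]^K$ with joint distribution $\rho$, and write $\rho_y$ for the conditional law of $X$ given $Y=y$. A nested expectation is a quantity of the form
\begin{equation}\label{eq:nested}
 I=\E f\bigl(\E[X\mid Y]\bigr),\qquad f:\R^J\to\R .
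\end{equation}
We have two kinds of application in mind.

\begin{example}[value of information]
Let $X_j$ be the net benefit of treatment $j$ and let $Y$ be the outcome of a planned study. With $f(x)=\max_jx_j$, the difference $I-\max_j\E X_j$ is the expected value of sample information \cite{strong2015,hggt}. A joint sample requires one forward run of the model, whereas a sample from $\rho_y$ requires a posterior computation.
\end{example}

\begin{example}[sensitivity and risk]
For $J=1$ and $f(x)=x^2$, the difference $I-(\E X)^2$ is the unnormalized Sobol' index of $Y$ \cite{daveiga}. If $\E[X\mid Y]$ is the loss of a portfolio in the scenario $Y$, an indicator function $f$ gives the probability of a large loss \cite{gordy}.
\end{example}

The standard methods start from independent outer samples $Y^{(1)},\dots,Y^{(n)}$ and conditionally independent inner samples
\begin{equation}\label{eq:array}
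 X^{(i,q)}\sim\rho_{Y^{(i)}},\qquad 1\le i\le n,\quad 1\le q\le m .
\end{equation}
We call $(X^{(i,q)})$ the \emph{nested array}, and we call it \emph{labelled} if $Y^{(i)}$ is appended to row $i$. The nested Monte Carlo estimator averages $f$ over the row means \cite{gordy,rainforth}, and multilevel estimators combine arrays of different widths \cite{giles,gilesgoda,lemaire}. These estimators of \eqref{eq:nested} do not use the labels. They do need a sampler for $\rho_y$, which is often unavailable.

Several estimators use only i.i.d.\ samples from $\rho$. They are based on sorting \cite{strong2013}, regression \cite{strong2015} or kernel smoothing \cite{hong}. Hironaka and Goda \cite{hg} proposed to post-stratify $N$ joint samples and to let each stratum stand in for a row of \eqref{eq:array}; see also \cite{hg2}. Under Lipschitz conditions and independence of the outer coordinates, they bounded the mean squared error by $O(N^{-1/\max(2,K)})$. They asked whether the independence assumption and the dependence of the rate on $K$ can be removed. More is known for quadratic functionals. Nearest neighbours give the Monte Carlo rate in low dimensions \cite{devroye}, smoothness $K/4$ is the classical threshold for this rate \cite{birge,robins}, and variance estimation under rough designs is studied in \cite{aronow,dobriban}. These results bound the error for a given functional. They do not say whether joint samples can take the place of the array \eqref{eq:array} itself.

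In this paper we answer that question. A \emph{simulator} is a randomized map from $N$ i.i.d.\ joint samples to an $n\times m$ array, defined without knowledge of $\rho$. We compare the law of its output with that of \eqref{eq:array} in the Hellinger distance
\[
 H^2(P,P')=1-\int\sqrt{dP\,dP'},
\]
which is related to total variation by $H^2\le\TV\le\sqrt2H$. If $H\le\delta$, then any error bound, confidence interval or test built on the nested array remains valid for the simulated one, with its error probability changed by at most $\sqrt2\delta$.

For $0<s\le1$ and $\beta>0$, let $\mathcal P(K,s,\beta)$ be the class of all $\rho$ such that
\begin{equation}\label{eq:holder}
 H(\rho_y,\rho_{y'})\le\beta\|y-y'\|_\infty^s
\end{equation}
for all $y,y'$ in a set of probability one. Nothing is assumed about the distribution of $Y$. For $s=1$, condition \eqref{eq:holder} is the usual well-posedness property of a Bayesian posterior \cite{stuart}. We prove that, for $\beta\ge2$, $m\ge2$ and all sufficiently small $\delta$, the least $N$ for which some simulator achieves $H\le\delta$ throughout this class has the order
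\begin{equation}\label{eq:price}
 \left(\frac n{\delta^2}\right)^{\max(1,K/(\kappa s))}m^{1+K/(2s)},
 \qquad
 \kappa=\begin{cases}4&\text{without labels},\\2&\text{with labels}.\end{cases}
\end{equation}
For fixed $m$ and $\delta$, an unlabelled row therefore costs a bounded number of joint samples if and only if $K\le4s$. For $s=1$ and fixed $m$ we also find the optimal cost when $Y$ is uniform, and show that additional smoothness does not raise the critical dimension above four.

Our question is one of deficiency between experiments in the sense of Le Cam \cite{lecam}, as is sample amplification \cite{axelrod}. The labelled threshold $K=2s$ is familiar from the asymptotic equivalence of regression experiments \cite{brown,reiss}. The unlabelled threshold is twice as large because the error made within a stratum is then of second order. For two variables, this effect was shown by Kim et al.\ \cite{kim} in their analysis of local permutation tests. To our knowledge, neither bound in \eqref{eq:price} was known.

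Section~\ref{sec:method} describes the simulators. Section~\ref{sec:theory} proves the upper and lower bounds and applies them to \eqref{eq:nested}. Section~\ref{sec:discussion} compares the results with earlier methods and states their limitations.

\section{Method}\label{sec:method}

Three requirements shape the algorithm. Each row must choose its stratum at random, since the rows of \eqref{eq:array} are independent. No sample may be used twice. Finally, the partition must be fixed before the row makes its choice, as this is what cancels the first-order error. We meet them by keeping one row in stock in every stratum, and by merging strata whose stock cannot be replaced in time.

We order the cube along the Hilbert curve, as in \cite{gerber}. This is a surjection $\gamma:[0,1]\to[0,1]^K$ with $\|\gamma(t)-\gamma(t')\|_\infty\le4|t-t'|^{1/K}$. Put $T(y)=\min\gamma^{-1}(y)$. Then \eqref{eq:holder} gives
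\begin{equation}\label{eq:key}
 H(\rho_y,\rho_{y'})^d\le4^K\beta^d\,|T(y)-T(y')|,\qquad d:=K/s .
\end{equation}
The \emph{key} of a sample is $(T(Y),W)$, where $W$ is an independent uniform variable on $[0,1]$ that breaks ties. Keys are ordered lexicographically.

\begin{algorithm}[sequential post-stratification]\label{alg:main}
Let $N\ge60mn$, and let $B$ be the largest power of two not exceeding $N/(30m)$. For $0\le j\le\log_2B$ define the deadlines
\[
 \tau_j(i)=2m(i+b_0+\dots+b_j),\qquad b_j=\lceil2^{-j/2}B\rceil .
\]
Set aside $B-1$ \emph{pilot} samples, $n$ \emph{requests}, and a \emph{stream} of $2m(n+7B)$ samples.

The pilot keys cut the key space into $B$ intervals, the cells of level $0$. Joining consecutive pairs repeatedly gives a binary tree, in which a cell of level $j$ consists of $2^j$ of these intervals. The algorithm maintains a partition into \emph{active} cells, each with a cursor and a stock. Initially the cells of level $0$ are active, with cursor $0$ and empty stock. For $i=0,\dots,n-1$, do the following.
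\begin{enumerate}
\item While some active cell has an empty stock, let $Q$ be the leftmost one and $j$ its level. Test the stream samples after its cursor, one by one, for membership in $Q$. Stop at the $m$-th hit or at position $\tau_j(i)$, whichever comes first.
\begin{enumerate}
\item If $m$ hits were found, they become the stock of $Q$, and its cursor moves to the last of them.
\item Otherwise $Q$ \emph{fails}. All active cells inside its parent are deactivated and their stocks are discarded. The parent becomes active, with cursor $\tau_j(i)$ and empty stock.
\end{enumerate}
\item Find the active cell containing the key of request $i+1$. Output the $X$-values of its stock as row $i+1$, and empty that stock. If a label is wanted, use the $Y$-value of the request.
\end{enumerate}
\end{algorithm}

Since $\sum_jb_j\le7B$, all deadlines lie within the stream, and at most $3mn+15mB\le N$ samples are used. The root never fails, because its cursor advances by $m$ per row while its deadline advances by $2m$. The algorithm does not depend on $s$ or $\beta$, and it never inspects an $X$-value.

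\begin{remark}\label{rem:disjoint}
Suppose that a cell of level $j\ge1$ is activated at step $i$. Its descendants have tested only positions up to $\tau_{j-1}(i)$, and the cell itself tests only later positions, each at most once. Hence the cells against which any one stream sample is tested are pairwise disjoint. In particular, no sample is output twice.
\end{remark}

When $Y$ is known to be uniform, one can use much smaller strata and rely on the few that happen to be well filled.

\begin{algorithm}[variant for a uniform outer variable]\label{alg:uniform}
Divide $[0,1]^K$ into $D$ congruent cubes and take a Poisson number of joint samples with mean $\lambda D$. Give the $n$ rows independent uniform tickets from $\{1,\dots,D\}$, and group the rows with equal tickets. For each $j$, choose a uniformly random injection from the groups of size $j$ to the cubes containing exactly $jm$ samples. Deal the $X$-values in each chosen cube at random to the rows of its group. If some injection does not exist, declare failure and return an arbitrary array.
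\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We keep the notation $d=K/s$, take $\kappa$ as in \eqref{eq:price}, and put
\[
 \mathcal E=\min\left\{1,\ n\left(\frac{m^{1+d/2}}N\right)^{\min(1,\kappa/d)}\right\}.
\]
The laws of the nested array and of the simulated array are denoted by $P_{\rm nest}$ and $P_{\rm sim}$. We use freely that $H^2$ is jointly convex and that $H^2(P^{\otimes k},P'^{\otimes k})\le kH^2(P,P')$.

\subsection{Upper Bound}

\begin{theorem}[A bound on the simulation error]\label{thm:upper}
Let $0<s\le1$, $\rho\in\mathcal P(K,s,\beta)$ and $N\ge60mn$. With or without labels, Algorithm~\ref{alg:main} satisfies
\[
 H^2(P_{\rm sim},P_{\rm nest})\le C\,\mathcal E,
\]
where $C$ depends only on $K,s,\beta$.
\end{theorem}

If $N<60mn$, then $\mathcal E\ge1/60$, so a bound of this form holds for any output. The proof needs three lemmas. The first is a chain rule of the kind due to Jayram \cite{jayram}, for which we include a short proof.

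\begin{lemma}\label{lem:chain}
Let $(Z_1,\dots,Z_n)$ have law $P$, and let $P_k$ be the conditional law of $Z_k$ given $Z_1,\dots,Z_{k-1}$. For every probability measure $M$,
\[
 H^2(P,M^{\otimes n})\le10\sum_{k=1}^n\E H^2(P_k,M).
\]
\end{lemma}

\begin{proof}
Let $r_k$ be the density with respect to $P_k$ of the absolutely continuous part of $M$. Put $R_k=\prod_{l\le k}r_l(Z_l)^{1/2}$ and $h_k=H^2(P_k,M)$. Then $H^2(P,M^{\otimes n})=1-\E R_n$, the sequence $R_k^2$ is a supermartingale, and
\[
 \E[R_k\mid Z_1,\dots,Z_{k-1}]=R_{k-1}(1-h_k).
\]
Let $\zeta$ be the first $k$ with $R_k>2$, or $n$ if there is none. Then
\[
 \Delta:=1-\E R_\zeta=\E\sum_{k\le\zeta}R_{k-1}h_k\le2\sum_k\E h_k .
\]
From $\E R_\zeta^2\le1$ we get $\E(R_\zeta-1)^2\le2\Delta$. Moreover,
\[
 R_\zeta-R_n\le R_\zeta\mathbf 1\{R_\zeta>2\}\le2(R_\zeta-1)^2 .
\]
Therefore $1-\E R_n=\Delta+\E(R_\zeta-R_n)\le5\Delta$.
\end{proof}

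The second lemma is the source of the number four. A bound of this type for $m=2$ appears in \cite{kim}, and \eqref{eq:sdpi} below is a form of the known bound on contraction coefficients by the Hellinger diameter \cite{ordentlich}.

\begin{lemma}\label{lem:second}
Let $\nu$ be a probability measure concentrated on a set on which $H(\rho_y,\rho_{y'})\le\eta$, and write $\rho_\nu=\int\rho_y\,\nu(dy)$. Then
\[
 H^2\left(\int\rho_y^{\otimes m}\,\nu(dy),\ \rho_\nu^{\otimes m}\right)\le40m^2\eta^4 .
\]
\end{lemma}

\begin{proof}
We first show that every probability measure $\nu'$ on the same set satisfies
\begin{equation}\label{eq:sdpi}
 H^2(\rho_{\nu'},\rho_\nu)\le8\eta^2H^2(\nu',\nu).
\end{equation}
Let $\bar\nu=(\nu+\nu')/2$, so that $\nu$ and $\nu'$ have densities $1\pm a$ with respect to $\bar\nu$. Draw $Y\sim\bar\nu$ and $X\sim\rho_Y$, and put $b(X)=\E[a(Y)\mid X]$. Then $\rho_\nu$ and $\rho_{\nu'}$ have densities $1\pm b$ with respect to $\rho_{\bar\nu}$. As $z^2/2\le1-\sqrt{1-z^2}\le z^2$ for $|z|\le1$, we have
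\[
 \E a^2\le2H^2(\nu',\nu),\qquad H^2(\rho_{\nu'},\rho_\nu)\le\E b^2 .
\]
Let $u(y)=\int b\,d\rho_y$. Factoring a difference of densities as a difference of squares and applying the Cauchy--Schwarz inequality gives
\[
 (u(y)-u(y'))^2\le4\eta^2\int b^2\,d(\rho_y+\rho_{y'}).
\]
Hence $\V u(Y)\le4\eta^2\E b^2$. Since $\E a=0$,
\[
 \E b^2=\E[a(Y)u(Y)]\le\bigl(4\eta^2\,\E a^2\,\E b^2\bigr)^{1/2}.
\]
Thus $\E b^2\le4\eta^2\E a^2$, and \eqref{eq:sdpi} follows.

Now let $Y\sim\nu$, let $X_1,\dots,X_m$ be conditionally i.i.d.\ from $\rho_Y$, and let $\nu_k$ be the law of $Y$ given $X_1,\dots,X_k$. Consider the squared Hellinger distance between the joint law of $Y$ and $(X_1,\dots,X_k)$ and the product of these two marginals. Computing it by conditioning on either component yields
\[
 \E H^2(\nu_k,\nu)=\E H^2\left(\rho_Y^{\otimes k},\int\rho_y^{\otimes k}\,\nu(dy)\right)\le k\eta^2 .
\]
The conditional law of $X_{k+1}$ given $X_1,\dots,X_k$ is $\rho_{\nu_k}$. By Lemma~\ref{lem:chain} and \eqref{eq:sdpi}, the quantity to be bounded is at most $80\eta^4\sum_{k<m}k\le40m^2\eta^4$.
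\end{proof}

The third lemma shows that merging costs only a constant factor. Given the pilot samples, let $\mu(Q)$ be the probability that a new key lies in the cell $Q$, and let $|Q|$ be the length of the projection of $Q$ on the $T$-axis. Let $\mathcal A_i$ be the active partition just before request $i+1$ is read.

\begin{lemma}\label{lem:size}
There is an absolute constant $C$ such that, for $0\le i<n$,
\[
 \E\sum_{Q\in\mathcal A_i}\mu(Q)|Q|\le\frac CB .
\]
\end{lemma}

\begin{proof}
We first condition on the pilot samples and show that a cell $Q$ of level $j$ satisfies
\begin{equation}\label{eq:fail}
 \Prob(Q\text{ ever fails}\mid\text{pilot})\le2e^{-\mu(Q)b_j}.
\end{equation}
Consider the isolated run in which all cells outside $Q$ are ignored, and requests outside $Q$ merely advance the step counter. Inside $Q$ it agrees with the true run until a proper ancestor of $Q$ is activated, after which $Q$ cannot fail. It therefore suffices to treat the isolated run.

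Suppose that $Q$ is activated at step $i_0$. Its cursor is then $\tau_{j-1}(i_0)$, where for $j=0$ we have $i_0=0$ and set $\tau_{-1}(0)=0$. This event depends only on the first $i_0$ requests and the first $\tau_{j-1}(i_0)$ stream samples, so the remaining ones are still i.i.d. Write $\mu=\mu(Q)$. Failure requires
\[
 G_0+\sum_{l=1}^k(\iota_lG_l-2m)>2mb_j\quad\text{for some }k\ge0 .
\]
Here $\iota_l\sim\mathrm{Bernoulli}(\mu)$ indicates that request $i_0+l$ lies in $Q$, each $G_l$ is a waiting time for $m$ hits, and all these variables are independent. For $\lambda=\mu/(2m)$,
\[
 \E e^{\lambda G_l}=\left(\frac\mu{\mu-1+e^{-\lambda}}\right)^m\le\left(1-\frac1{2m}\right)^{-m}\le2,
\]
and so $\E e^{\lambda(\iota_lG_l-2m)}\le(1+\mu)e^{-\mu}\le1$. The maximal inequality for nonnegative supermartingales gives \eqref{eq:fail}.

Next, let $A(t)$ be the cell of $\mathcal A_i$ containing the key $(t,0)$. Since
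\[
 \sum_{Q\in\mathcal A_i}\mu(Q)|Q|=\int_0^1\mu(A(t))\,dt,
\]
it is enough to bound $\E\mu(A(t))$ for a fixed $t$. The law of a key has no atoms. Applying its distribution function, we may regard the pilot keys as uniform points in $[0,1]$, the mass $\mu$ as length, and $(t,0)$ as a fixed point $u$. Let $S_j$ be the cell of level $j$ containing $(t,0)$, and put $k=2^j$.

The interior of $S_j$ contains $k-1$ pilot points. For $z\ge4$, an interval of length $zk/B$ contains on average at least $zk/2\ge2k$ pilot points. The Chernoff bound thus gives
\begin{equation}\label{eq:reach}
 \Prob\bigl(S_j\not\subset[u-zk/B,\ u+zk/B]\bigr)\le2e^{-zk/16}.
\end{equation}
In particular, $\E\mu(S_j)^2\le Ck^2/B^2$.

Let $j\ge1$. The closure of each child of $S_j$ contains at least $k/2$ pilot points. Suppose that $S_j\subset[u-4k/B,u+4k/B]$ and that a child is shorter than $k/(32B)$. Then one of $256$ fixed intervals of length $k/(16B)$ contains at least $k/2$ pilot points, which has probability at most $256(e/8)^{k/2}$. Together with \eqref{eq:reach}, this shows that both children have mass at least $k/(32B)$, except with probability $Ce^{-ck}$. In that case each of them fails with probability at most $2e^{-\sqrt k/32}$, by \eqref{eq:fail}. Hence $S_j$ is ever active with probability at most $Ce^{-c\sqrt k}$. By the Cauchy--Schwarz inequality,
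\[
 \E\mu(A(t))\le\sum_j\bigl(\E\mu(S_j)^2\,\Prob(S_j\text{ is ever active})\bigr)^{1/2}
 \le\frac CB\sum_{j\ge0}2^je^{-c2^{j/2}},
\]
and the last series converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the pilot samples, the first $i$ requests, and the answers to all tests made before request $i+1$ is read. Every test concerns a single stream sample, and the choice of the next test depends on the stream only through earlier answers. The stream samples are therefore still independent, each being conditioned only on its own answers.

By Remark~\ref{rem:disjoint}, the answers for a sample in the stock of $Q\in\mathcal A_i$ say exactly that its key lies in $Q$. Let $\nu_Q$ be the law of $Y$ given this event. The $X$-values in the stock then have law $\rho_{\nu_Q}^{\otimes m}$. This remains true if we also condition on the first $i$ rows, since those consist of other samples. Request $i+1$ is independent of all this information.

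The conditional law of the unlabelled row $i+1$ and the law of a true row are thus, respectively,
\[
 \sum_{Q\in\mathcal A_i}\mu(Q)\,\rho_{\nu_Q}^{\otimes m}
 \qquad\text{and}\qquad
 \sum_{Q\in\mathcal A_i}\mu(Q)\int\rho_y^{\otimes m}\,\nu_Q(dy).
\]
Let $h_i$ be their squared Hellinger distance, and define $\eta_Q$ by $\eta_Q^d=4^K\beta^d|Q|$. Convexity, \eqref{eq:key} and Lemma~\ref{lem:second} give
\begin{equation}\label{eq:row}
 h_i\le40\sum_{Q\in\mathcal A_i}\mu(Q)\min\{1,(\sqrt m\,\eta_Q)^\kappa\}
\end{equation}
with $\kappa=4$. In the labelled case the label has the correct law, and
\[
 H^2(\rho_{\nu_Q}^{\otimes m},\rho_y^{\otimes m})\le m\eta_Q^2\quad\text{for $\nu_Q$-almost every }y .
\]
So \eqref{eq:row} holds there with $\kappa=2$.

Put $\vartheta=\min(1,\kappa/d)$. We have $\min(1,z^\kappa)\le z^{d\vartheta}$ for $z\ge0$. Jensen's inequality and Lemma~\ref{lem:size} then yield
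\[
 \E h_i\le40\left(4^K\beta^dm^{d/2}\,\E\sum_{Q\in\mathcal A_i}\mu(Q)|Q|\right)^\vartheta
 \le C\left(\frac{m^{d/2}}B\right)^\vartheta .
\]
By convexity, the same bound holds when we condition only on the earlier rows. Lemma~\ref{lem:chain} and $B>N/(60m)$ complete the proof.
\end{proof}

\begin{remark}\label{rem:general}
The proof applies to an inner variable in any Polish space, and it uses the cube only through \eqref{eq:key}. If some known statistic $T(Y)\in[0,1]$ satisfies an inequality of that form, the theorem holds with the corresponding $d$, whatever the dimension of $Y$.

The theorem also holds if $Y\in\R^K$ has unknown continuous marginal distribution functions $F_k$ and \eqref{eq:holder} is assumed in the coordinates $F_k(y_k)$. For $K=1$ the algorithm uses only ranks. For $K\ge2$, replace $F_k$ by the empirical distribution function $\widehat F_k$ of the unused samples, of which there are at least $N/3$. In the definition of $\eta_Q$, the length $|Q|$ is then replaced by $C(|Q|+\Delta^K)$, where $\Delta=\max_k\|\widehat F_k-F_k\|_\infty$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\Delta^K\le CN^{-K/2}\le C/B$.
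\end{remark}

\subsection{Lower Bound}

The next result covers all simulators, including those that inspect the inner values, modify them or invent new ones.

\begin{theorem}[Optimality]\label{thm:lower}
Let $0<s\le1$, $\beta\ge2$, $m\ge2$ and $n,N\ge1$. With or without labels, and already for $J=1$, every simulator satisfies
\[
 \sup_{\rho\in\mathcal P(K,s,\beta)}H^2(P_{\rm sim},P_{\rm nest})\ge c\,\mathcal E,
\]
where $c>0$ depends only on $K$ and $s$.
\end{theorem}

We prepare a construction that hides the meaning of the inner values. Let $\epsilon_1,\dots,\epsilon_L$ be independent and uniform on $\{-1,1\}^p$. For $x\in\mathcal X=\{\pm1,\dots,\pm L\}$ and a function $g$ with values in $\R^p$ and $\|g(y)\|_1\le1/2$, set
\begin{equation}\label{eq:hidden}
 \sigma(x)=\operatorname{sgn}(x)\,\epsilon_{|x|},\qquad
 \rho_y(\{x\})=\frac{1+g(y)\cdot\sigma(x)}{2L}.
\end{equation}
Call a list of values \emph{distinct} if its members in $\mathcal X$ have different absolute values. As $|X|$ is uniform, a fixed number of draws is distinct with probability $1-o(1)$ as $L\to\infty$.

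For distinct draws $x_l\sim\rho_{y_l}$, each factor of the likelihood $\prod_l\rho_{y_l}(\{x_l\})$ involves its own $\epsilon_j$. This has two consequences.
\begin{itemize}
\item[(F1)] Averaged over $\epsilon$, the likelihood does not depend on $g$.
\item[(F2)] Given $g$ and the draws, the $\epsilon_j$ are independent. The mean of $\sigma(\pm x_l)$ is $\pm g(y_l)$, and we say that $\pm x_l$ \emph{comes from} $y_l$. For every other $x\in\mathcal X$, the mean of $\sigma(x)$ is zero.
\end{itemize}
We also use heavy points to mask the coincidences among light points, a device known from distribution testing \cite{valiant}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The random model.} Fix an integer $D\ge m^{d/2}$, and put
\[
 a=\frac{D^{-1/d}}{10},\qquad R=1000,\qquad w=\frac1{40R}\min\left(\frac mN,\frac1D\right).
\]
Choose $D$ \emph{sites} in $[0,1/2]^K$ at mutual distances at least $D^{-1/K}/4$. Independently, each site is \emph{heavy} with probability $10^{-5}$ and \emph{light} otherwise, and it receives an independent uniform sign $\xi_v$. A heavy site has outer mass $Rw$ and $g(v)=0$. A light site has outer mass $w$ and $g(v)=a\xi_v$. At the sites, $\rho_v$ is given by \eqref{eq:hidden} with $p=1$. The remaining mass, which exceeds $1/2$, is placed at $(1,\dots,1)$, where $X=0$.

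For two sites we have
\[
 H(\rho_v,\rho_{v'})\le2a\le\beta(D^{-1/K}/4)^s .
\]
The point $(1,\dots,1)$ is at distance at least $1/2$ from all sites, and $\beta2^{-s}\ge1$. Every realization therefore belongs to $\mathcal P(K,s,\beta)$.

\emph{What the simulator knows.} Condition on distinct input data, and let $N_v$ be the number of samples at $v$. By (F1), the signs $\xi_v$ remain independent, uniform and independent of the types, and the types are informed only by the outer values. Given also the types of all other sites, the odds of light against heavy at $v$ are at most
\[
 10^5R^{-N_v}(1+2Rw)^N\le10^5R^{-N_v}e^{m/20}.
\]
If $N_v-1\ge(m-1)/10$, then $N_v\ge2$ and $N_v-1\ge m/20$. The odds are then at most $100(e/R)^{N_v-1}<0.3$. Otherwise $(N_v-1)/(m-1)<0.1$ and $N_v/m\le0.55$. In both cases, the conditional probability $\ell_v$ that $v$ is light satisfies
\begin{equation}\label{eq:mask}
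 \ell_v\min\left(1,\frac{N_v-1}{m-1}\right)\le0.55,\qquad
 \ell_v\min\left(1,\frac{N_v}m\right)\le0.55 .
\end{equation}

\emph{A statistic for one row.} Call a row $(x_1,\dots,x_m)$ \emph{marked} if all its entries lie in $\mathcal X$ and its label $v$, if present, is a site. For such a row let
\[
 \Pi=\prod_{q=1}^m\left(1+\frac{\mathrm i\,\sigma(x_q)}{\sqrt m}\right),\qquad |\Pi|\le\sqrt e .
\]
Suppose that the $\sigma(x_q)$ are independent with means $g_q\in[-a,a]$. In the unlabelled and labelled cases, respectively, define
\begin{align*}
 \psi&=1-\operatorname{Re}\Pi,& b&=\frac{(m-1)a^2}2,& G&=\frac{\sum_{q\ne q'}g_qg_{q'}}{m(m-1)a^2},\\
 \psi&=\xi_v\operatorname{Im}\Pi,& b&=\sqrt m\,a,& G&=\frac{\xi_v\sum_qg_q}{ma}.
\end{align*}
Then $|\psi|\le3$ and $|G|\le1$. The term of degree $j$ in $\E\Pi=\prod_q(1+\mathrm ig_q/\sqrt m)$ has modulus at most $(\sqrt m\,a)^j/j!$. Since $\sqrt m\,a\le1/10$, it follows that
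\begin{equation}\label{eq:gain}
 |\E\psi-bG|\le0.01b .
\end{equation}

\emph{A statistic for the array.} Put $\chi=\psi-0.7b$, $\theta=b/1000$ and $k=\lfloor1/(40\theta b)\rfloor\ge1$. Let $k'$ be the smaller of $k$ and the number of marked rows. For a distinct array, let $\Phi$ be the product of $1+\theta\chi$ over the first $k'$ marked rows. For any other array let $\Phi=1$. The inequality between the arithmetic and geometric means gives
\begin{equation}\label{eq:variational}
 2H^2(P_{\rm sim},P_{\rm nest})\ge(1-\E_{\rm sim}\Phi)+(1-\E_{\rm nest}\Phi^{-1}).
\end{equation}
We average both terms over the random model. As $2^{-n}\le\Phi\le2^n$, the events that the input or the true array is not distinct contribute $o(1)$ as $L\to\infty$.

For the first term, condition on distinct input data and on a distinct output. Given the input, the output carries no further information on the model. Given also $g$, the signs $\sigma(x)$ of the output entries are independent by (F2). At most $N_v$ entries come from the site $v$. Averaging $G$ over the signs $\xi$ leaves only pairs of entries coming from one light site or, with labels, entries coming from the light site named by the label. By \eqref{eq:mask}, the conditional mean of $G$ is at most $0.55$ in every marked row.

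Let $e_i$ be the mean of $\chi$ in the $i$-th marked row, given the input, the output and $g$. By \eqref{eq:gain}, $|e_i|\le2b$, and the average of $e_i$ over $g$ is at most $-0.1b$. Using $e^z\le1+z+z^2$ for $|z|\le1$ and $k'\theta b\le1/40$, we obtain
\[
 \E\prod_{i\le k'}(1+\theta e_i)\le1-0.1k'\theta b+4(k'\theta b)^2\le1 .
\]
So the first term in \eqref{eq:variational} has average at least $-o(1)$.

For the second term, fix the model. Let $\pi\ge Dw$ be the total mass of the sites, and let $\ell$ be the share of this mass carried by light sites. A true row is marked with probability $\pi$. It has $G=1$ at a light site and $G=0$ at a heavy one. From $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, $|\chi|\le4$ and \eqref{eq:gain}, a true marked row satisfies
\[
 \E(1+\theta\chi)^{-1}\le1-\theta b(\ell-0.71)+32\theta^2\le1-\theta b(\ell-0.75).
\]
The $k'$-th power of the right-hand side is at most $1-k'\theta b(\ell-0.8)$. Hence
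\[
 1-\E_{\rm nest}\Phi^{-1}\ge\theta b(\ell-0.8)\varphi(\pi)-o(1),
 \qquad\varphi(\pi):=\E\min\{k,\mathrm{Bin}(n,\pi)\}.
\]
The function $\varphi$ is the Bernstein polynomial of a nondecreasing concave function. It is thus nondecreasing and concave, with $\varphi(0)=0$, so that
\[
 \varphi(Dw)\le\varphi(\pi)\le\frac\pi{Dw}\varphi(Dw).
\]
If $h$ is the fraction of sites that are heavy, then $(1-\ell)\pi=RhDw$. Consequently
\[
 (\ell-0.8)\varphi(\pi)=0.2\varphi(\pi)-(1-\ell)\varphi(\pi)\ge(0.2-Rh)\varphi(Dw),
\]
and the right-hand side has average $0.19\varphi(Dw)$. Finally, the inequality $\min(k,j)\ge k(1-(1-1/k)^j)$ gives
\[
 \varphi(Dw)\ge k(1-e^{-nDw/k})\ge\tfrac12\min(k,nDw).
\]

\emph{Choice of $D$.} Let $L\to\infty$ in \eqref{eq:variational}. Since $b^2\ge(\sqrt m\,a)^\kappa/16$, we have proved
\[
 \sup_\rho H^2\ge c\min(1,nDwb^2)
 \ge c'\min\left\{1,\ n\min\left(1,\frac{mD}N\right)\left(\frac{m^{d/2}}D\right)^{\kappa/d}\right\}.
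\]
If $d\le\kappa$ or $N\le m^{1+d/2}$, take $D=\lceil m^{d/2}\rceil$. Otherwise take $D=\lceil N/m\rceil$. In each case the right-hand side is at least a constant times $\mathcal E$.
\end{proof}

Solving $\mathcal E\asymp\delta^2$ for $N$ in Theorems~\ref{thm:upper} and \ref{thm:lower} gives \eqref{eq:price}.

\subsection{Uniform Outer Variables}

The preceding lower bound uses an irregular outer distribution and a rough conditional law. Neither is responsible for the critical dimension.

\begin{theorem}[The cost above four dimensions]\label{thm:uniform}
Fix $K\ge5$, $m\ge2$, $\beta\ge2$ and $0<\delta<1$. Let $N^*(n)$ be the least $N$ for which some simulator reproduces the unlabelled array within total variation $\delta$ for all $\rho\in\mathcal P(K,1,\beta)$ with uniform $Y$. Then
\[
 N^*(n)\asymp n^{1+(1-1/m)(K/4-1)}\qquad(n\to\infty).
\]
The lower bound remains valid if the density of $\rho_y$ with respect to some probability measure is required to lie in $[1/2,3/2]$ and to have all its $y$-derivatives of positive order bounded by one.
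\end{theorem}

\begin{proof}
For the upper bound, apply Algorithm~\ref{alg:uniform} with $D=\lceil An^{1/4}\rceil^K$ and $\lambda=A(n/D)^{1/m}$, where $A$ is a large constant. Let $\bar M$ be the law of $m$ inner values drawn independently within one uniformly chosen cube. By Lemma~\ref{lem:second} and convexity,
\[
 H^2(\bar M^{\otimes n},P_{\rm nest})\le40m^2\beta^4A^{-4}.
\]
Given the grouping and success, symmetry shows that the groups are sent to the cubes by a uniformly random injection. The tickets themselves have this same law given the grouping. Thus the law of the output, restricted to success, is dominated by $\bar M^{\otimes n}$. It remains to bound the probability of failure.

Put $u_j=D(n/D)^j$. A group of size six or more occurs with probability at most $u_6\le n^{-1/4}$. For $j\le5$, let $U_j$ count the groups of size $j$, and let $V_j$ count the cubes with exactly $jm$ samples. These two counts are independent, and $\E U_j\le u_j$. For large $n$ we have $\lambda\le1$, so $V_j$ is binomial with mean at least $Au_j/(e\,(5m)!)$. By Markov's inequality,
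\[
 \Prob(U_j>V_j)\le\E U_j\;\E\frac1{1+V_j}\le\frac{\E U_j}{\E V_j}\le\frac{e\,(5m)!}A .
\]
The Poisson sample size exceeds $2\lambda D\asymp n^{1/m+(1-1/m)K/4}$ with probability $o(1)$. Taking $A$ large proves the upper bound.

For the lower bound, use \eqref{eq:hidden} with $p=2K$ and
\[
 g(y)=\frac1{4K}(\cos y_1,\sin y_1,\dots,\cos y_K,\sin y_K).
\]
These laws have all the stated properties. Moreover $\|g(y)\|_2^2=1/(16K)$, and
\begin{equation}\label{eq:sphere}
 \frac1{16K}-|g(y)\cdot g(y')|=\sum_{k=1}^K\frac{1-\cos(y_k-y'_k)}{16K^2}\ge\frac{\|y-y'\|_\infty^2}{48K^2}.
\end{equation}
Accept an array if it is distinct, all its entries lie in $\mathcal X$, and
\[
 S:=\sum_{i=1}^n\sum_{q<q'}\left(\frac1{16K}-\sigma(x^{(i,q)})\cdot\sigma(x^{(i,q')})\right)\le A\sqrt n .
\]
We average over $\epsilon$ and let $L\to\infty$. By (F2), given a distinct true array and its outer values, $S$ has mean zero and variance at most $Cn$, where $C$ depends only on $K$ and $m$. The true array is therefore accepted with probability at least $1-C/A^2$.

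Put $h^2=192K^2An^{-1/2}$, which is at most one for large $n$. Call a simulated row \emph{tight} if all its entries come from input samples whose outer values have diameter at most $h$. In a distinct output, different tight rows use disjoint sets of input samples. The expected number of $m$-subsets of the input with diameter at most $h$ is at most $N^m(2h)^{K(m-1)}$. So a distinct output with more than $n/2$ tight rows occurs with probability at most $2N^m(2h)^{K(m-1)}/n$.

Given a distinct input and a distinct output in $\mathcal X$, (F2) and \eqref{eq:sphere} show that every row contributes a nonnegative mean to $S$. A row that is not tight contributes at least $h^2/(48K^2)$. If at most $n/2$ rows are tight, $S$ thus has mean at least $2A\sqrt n$ and variance at most $Cn$, and it is accepted with probability at most $C/A^2$. Altogether,
\[
 \sup_\rho\TV(P_{\rm sim},P_{\rm nest})\ge1-\frac{2C}{A^2}-\frac{2N^m(2h)^{K(m-1)}}n .
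\]
Choose $A$ with $2C/A^2\le(1-\delta)/2$. Then an error of at most $\delta$ forces $N^m\ge c\,n^{1+K(m-1)/4}$.
\end{proof}

\subsection{Application to Nested Expectations}

We illustrate the use of Theorem~\ref{thm:upper} by transferring a multilevel estimator with Richardson extrapolation, in the spirit of \cite{giles,lemaire}. Only the conditional mean needs to be regular here.

\begin{theorem}[Estimation from joint samples]\label{thm:estimate}
Let $X\in[-1,1]^J$, let $Y$ have any law on $[0,1]^K$, and suppose that $g(y)=\E[X\mid Y=y]$ satisfies $\|g(y)-g(y')\|_\infty\le\beta\|y-y'\|_\infty^s$ with $0<s\le1$. Let $r\ge1$. Suppose that for each $z\in[-1,1]^J$ there is a polynomial $P_z$ of degree less than $r$ such that
\[
 |f(x)|\le\alpha,\qquad|f(x)-P_z(x)|\le\alpha\|x-z\|_\infty^r\qquad\text{on }[-2J,2J]^J .
\]
Fix $0<\delta<1$. For $0<\varepsilon<1/2$ there is an estimator with $\Prob(|\widehat I-I|>\varepsilon)\le\delta$ that uses
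\[
 O\bigl(\varepsilon^{-\max\{2,\ d/2,\ (2+d)/r\}}\bigr)
\]
joint samples. If $(2+d)/r=\max(2,d/2)$, this bound is multiplied by a power of $\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Replace $X$ by a random vector that equals $\pm2J$ times the $j$-th unit vector with probability $(1\pm X_j/2)/(2J)$. This leaves $g$ and $I$ unchanged. The new conditional probabilities are $(1\pm g_j(y)/2)/(2J)\ge1/(4J)$, so \eqref{eq:holder} holds.

For a true row, let $A_k$ be the average, over all $k$-subsets of its entries, of $f$ evaluated at the subset mean. Put $t=\lceil r\rceil$, and choose weights with $\sum_{j=0}^tw_j2^{-ij}=\mathbf 1\{i=0\}$ for $0\le i\le t$. On rows of length at least $2^{l+t}$, define
\[
 F_l=\sum_{j=0}^tw_jA_{2^{l+j}},\qquad F_{-1}=0 .
\]
The mean of $F_l$ does not depend on the row length.

Suppose for a moment that $f$ is a monomial of degree $v\le t$. Expand it at a subset mean, and group the terms by the number $j$ of different indices. After averaging over the subsets, each group is $k^{-v}k(k-1)\cdots(k-j+1)$ times a statistic that does not depend on $k$. Hence, for any polynomial $f$ of degree at most $t$, we have $A_k=\sum_{i=0}^tU_ik^{-i}$ with $U_i$ not depending on $k$, and $\E[U_0\mid Y]=f(g(Y))$. In that case $F_l=U_0$ for every $l\ge0$.

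Apply this, conditionally on $Y$, to $P_{g(Y)}$. The mean of $k$ entries differs from $g(Y)$ by $O(k^{-1/2})$ in $L^{2r}$, so the remainder $f-P_{g(Y)}$ contributes $O(k^{-r/2})$ to $A_k$ in $L^2$. Therefore
\[
 |\E F_l-I|\le C2^{-rl/2},\qquad\E(F_l-F_{l-1})^2\le C2^{-rl}.
\]
Choose $\Lambda$ with $2^{-r\Lambda/2}\asymp\varepsilon$ such that the bias of $F_\Lambda$ is at most $\varepsilon/2$. Take positive numbers $\omega_0,\dots,\omega_\Lambda$ with sum one. Let $\widehat I$ be the sum over $l\le\Lambda$ of the averages of $F_l-F_{l-1}$ over independent arrays with
\[
 m_l=2^{l+t},\qquad n_l=\lceil C'\varepsilon^{-2}2^{-rl}/\omega_l\rceil .
\]
For large $C'$, Chebyshev's inequality gives an error probability of at most $\delta/2$.

Now simulate the $l$-th array within total variation $\delta\omega_l/2$, using Theorem~\ref{thm:upper} and separate samples for each level. With $q=\max(1,d/4)$, the total cost is at most
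\[
 C\sum_{l=0}^\Lambda\omega_l^{-3q}\,(\varepsilon^{-2}2^{-rl})^q\,2^{(1+d/2)l}.
\]
Apart from the factors $\omega_l^{-3q}$, the terms form a geometric sequence whose ends have the orders $\varepsilon^{-2q}$ and $\varepsilon^{-(2+d)/r}$. If these exponents differ, let $\omega_l$ decay geometrically, and sufficiently slowly, away from the larger end. If they coincide, take all $\omega_l$ equal.
\end{proof}

In particular, the Monte Carlo cost $O(\varepsilon^{-2})$ is attained for every outer distribution when $K\le4s$ and $r>1+K/(2s)$.

\section{Discussion}\label{sec:discussion}

We close by comparing the results with three existing approaches.

The first is the post-stratified estimator of \cite{hg}, which treats the samples in a stratum as if they were conditional samples. Theorem~\ref{thm:upper} justifies this idea at the level of distributions, once the strata are chosen at random and replenished. Theorem~\ref{thm:lower} shows that it is then optimal among all ways of processing joint samples. Independence of the outer coordinates is not needed. Independent uniform coordinates lower the cost for fixed $m$ in dimensions five and above, but by Theorem~\ref{thm:uniform} they do not make it linear in $n$. On these classes, a general substitute for conditional sampling cannot have a $K$-independent exponent.

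The second is multilevel Monte Carlo. For $K\le4s$, the price of giving up conditional sampling has a simple description: at a fixed tolerance, a row of width $m$ costs of order $m^{1+K/(2s)}$ samples instead of $m$. Existing bias and variance estimates can be reused unchanged, as in the proof of Theorem~\ref{thm:estimate}. Methods that choose the width of a row adaptively are covered only by simulating their maximal width, and their optimal cost remains open.

The third consists of estimators tailored to one functional, such as those in \cite{strong2015,daveiga,hong}. Our lower bounds concern the reproduction of the nested array, over classes with no regularity in the inner variable. They are not lower bounds for estimating a given $I$, and a tailored estimator may exploit further smoothness to do better. Our results are also purely theoretical. The constants have not been optimized, and the performance of the two algorithms at moderate sample sizes has not been tested.

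\end{document}
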